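\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{On the zero temperature limit of optimal transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the optimal (Brenier) maps between the Gibbs measures on $\R^d$
with densities proportional to $e^{-V/\eps}$ and $e^{-W/\eps}$ converge almost
everywhere as $\eps\to0$, whenever the energies $V$, $W$ are real analytic and
tend to infinity, and the densities are integrable for small $\eps$. There may
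be any number of wells, degenerate or not. For $C^\infty$ energies this is
false, even on the line and with nondegenerate critical points. The max-plus
transportation constraints between $-V$ and $-W$ do not in general determine
the limit. We supplement them with balance equations, whose coefficients are
the exponential rates of the mass imbalances between groups of wells. Assuming
that these rates exist, as they do for analytic Gibbs measures, we obtain two
characterizations. If the energies have at most countably many local
minimizers, the balanced max-plus plans are exactly the large deviation limits
of classical plans. If they are $C^1$ with isolated critical points, exactly
one subdifferential of a convex function carries a balanced plan, and it is
the limit of the optimal maps.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about what becomes of optimal transportation when both marginals
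are cooled to zero temperature. We first pose the question for optimal maps,
and then explain how it leads to max-plus transportation.

\subsection{Motivation of the problem}
Let $V,W\colon\R^d\to[0,\infty)$ be continuous, have minimum zero and tend to
infinity. Consider the Gibbs probability measures
\begin{equation}\label{eq:gibbs}
\mu_\eps=\frac{e^{-V(x)/\eps}}{Z_\eps}\,dx,\qquad
\nu_\eps=\frac{e^{-W(y)/\eps}}{Z'_\eps}\,dy,\qquad 0<\eps\le\eps_0 .
\end{equation}
Whenever we refer to \eqref{eq:gibbs}, the constants $Z_{\eps_0}$ and
$Z'_{\eps_0}$ are assumed finite. By the theorem of Brenier and McCann
\cite{Brenier,McCann}, there is a unique gradient of a convex function,
$T_\eps=\nabla\ph_\eps$, pushing $\mu_\eps$ to $\nu_\eps$. It is the optimal map
for the quadratic cost when the second moments are finite. Does $T_\eps$
converge as $\eps\to0$, and to what?

The measures concentrate on the zero sets of $V$ and $W$, which are typically
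finite. The stability theorem for optimal plans \cite[Theorem~5.20]{Villani}
only describes how these two sets are coupled. At all other points $T_\eps$ is
governed by exponentially small masses. Quantitative stability estimates such
as those of \cite{DM} depend on upper and lower bounds for the density, and
these degenerate as $\eps\to0$. One may instead look at the Monge-Amp\`ere
equation
\[
W(\nabla\ph_\eps)-V=\eps\log\det D^2\ph_\eps+\eps\log(Z_\eps/Z'_\eps),
\]
whose formal limit is the Hamilton-Jacobi equation $W(\nabla\ph)=V$. For convex
$V$ and $W$ its convex solutions are described by the duality theory of
Rockafellar \cite{Rock73} and Goebel \cite{Goebel}. With several wells,
however, the formal limit can fail on an open set, and an exponentially small
transfer of mass between wells can change the map by an amount of order one
(Example~\ref{ex:doublewell}).

\subsection{The max-plus limit}
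The substitution $a=e^{k/\eps}$, $\eps\to0$, turns sums into maxima and products
into sums. It takes \eqref{eq:gibbs} to the max-plus probability measures $-V$
and $-W$; see \cite{KM,Litvinov} for this procedure, known as Maslov
dequantization. Barrios, Mayorga and Stepanov \cite{BMS} formulated the
max-plus analogue of the Monge-Kantorovich problem and solved it on finite
sets. If a max-plus plan is written as $-K$, their problem reads
\begin{equation}\label{eq:dc}
d_c:=\min_K\ \max_{x,y}\,\bigl(c(x,y)-K(x,y)\bigr),
\end{equation}
where $K$ is subject to
\begin{equation}\label{eq:marg}
\min_yK(x,y)=V(x),\qquad \min_xK(x,y)=W(y).
\end{equation}
They observed that the analogy is imperfect: for equal weights there may be no
optimal perfect matching. So one should ask which solutions of \eqref{eq:marg}
are really limits of classical plans. The answer to this question also tells
us how to select the limit of $T_\eps$.

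For polyhedra over Puiseux series, tropicalizing the defining constraints is
known to give the correct limit under a genericity assumption \cite{ABGJ}. In
optimal transportation the closest result we know is due to Yu \cite{Yu}. He
found the exponential asymptotics of Strassen's problem for product measures,
by a formula of the same shape as the one in \cite{BMS}. There the energies
are relative entropies, and so have a single well. De Valk and Segers
\cite{dVS} studied scaling limits of optimal maps for heavy-tailed measures,
where the limit problem is still an additive one. The zero noise limit of
entropic transportation \cite{BGN}, in which the marginals stay fixed, is a
different problem.

\subsection{Our contribution}
Split the wells of $V$, and those of $W$, into two groups. The difference
between the masses of the first groups must be compensated by a flux between
the groups. The max-plus form of this conservation law does not follow from
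\eqref{eq:marg}, because the masses may cancel to leading order. We call the
plans that satisfy it \emph{balanced}. Its coefficients are the
\emph{imbalance exponents} of Definition~\ref{def:cut}. We prove the following.
\begin{itemize}
\item If $V$ and $W$ are real analytic, the maps $T_\eps$ between the measures
\eqref{eq:gibbs} converge almost everywhere. No convexity, nondegeneracy or
genericity is assumed. This is our main result, Theorem~\ref{thm:analytic}. It
fails for $C^\infty$ energies with nondegenerate critical points
(Example~\ref{ex:smooth}).
\item Suppose that $V$, $W$ are $C^1$ with isolated critical points, and that
the imbalance exponents exist. Then, up to a constant, there is exactly one
convex function whose subdifferential carries a balanced plan, and it is the
limit of $\ph_\eps$ (Theorem~\ref{thm:selection}).
\item Suppose that $V$, $W$ have at most countably many local minimizers, and
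that the imbalance exponents exist. Then the balanced plans are exactly the
large deviation limits of classical plans (Theorem~\ref{thm:lifting}). For such
energies we deduce a necessary and sufficient condition for \eqref{eq:dc} to be
the limit of the classical problem for all costs and all approximating
measures (Corollary~\ref{cor:cost}).
\end{itemize}
The last two results hold for arbitrary families of measures satisfying large
deviation principles with rates $V$ and $W$. For analytic Gibbs measures the
imbalance exponents always exist (Lemma~\ref{lem:sign}).

Several ingredients have precedents. Comparing two convex potentials through
the level sets of their difference goes back to Aleksandrov and McCann
\cite{McCann}. Differentiating them along a curve is familiar from uniqueness
results for Kantorovich potentials; compare \cite{Ford}. Subanalytic geometry
was used by Br\'emont \cite{Bremont} to prove convergence of equilibrium states
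at zero temperature, and our counterexample follows the idea of nested
alternating perturbations of van Enter and Ruszel \cite{vER}.

\section{Notation and preliminaries}\label{sec:notation}

In Sections \ref{sec:notation} and \ref{sec:balanced} the spaces $X$ and $Y$
are either both $\R^d$, or both finite sets with the discrete metric.
Afterwards they are $\R^d$, and $\B_R$ is the open ball of radius $R$ about the
origin. We write $a\wedge b$, $a\vee b$ for minimum and maximum, and
$a_\pm:=(\pm a)\vee0$. For a function $F$ and a set $S$ we put
\[
F[S]:=\inf_SF,\qquad F[\emptyset]:=+\infty,
\]
and we use abbreviations such as $V[u=\lambda]$ for
$V[\{x\colon u(x)=\lambda\}]$.

An \emph{energy} is a continuous real function with minimum zero and compact
sublevel sets. Let $F$ have values in $[0,+\infty]$ and compact sublevel sets. A
family of probability measures $\rho_\eps$ \emph{has rate} $F$ if it satisfies
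the large deviation principle
\[
\limsup_{\eps\to0}\eps\log\rho_\eps(C)\le-F[C],\qquad
\liminf_{\eps\to0}\eps\log\rho_\eps(O)\ge-F[O]
\]
for all closed $C$ and open $O$. The parameter $\eps$ may be restricted to a
sequence. Throughout the paper $V$ and $W$ are energies on $X$ and $Y$, and
$\mu_\eps$, $\nu_\eps$ have rates $V$, $W$. By Laplace's method this holds for
\eqref{eq:gibbs}.

A \emph{max-plus plan} is a lower semicontinuous
$K\colon X\times Y\to[0,+\infty]$ satisfying \eqref{eq:marg}. Since
$K(x,y)\ge V(x)\vee W(y)$, its sublevel sets are compact. The set of classical
plans, i.e.\ of measures with marginals $\mu_\eps$ and $\nu_\eps$, is denoted by
$\Pi(\mu_\eps,\nu_\eps)$.

Every family $\pi_\eps\in\Pi(\mu_\eps,\nu_\eps)$ is exponentially tight, because
its marginals are. We use four standard facts
\cite[Lemmas 1.2.18 and 4.1.23, Theorems 4.2.1 and 4.3.1]{DZ}. The upper bound
for $\pi_\eps$ need only be checked on compact sets. Every sequence $\eps\to0$
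has a subsequence along which $\pi_\eps$ has a rate $K$. Such a rate is a
max-plus plan. Finally, if $\pi_\eps$ has rate $K$ and $c$ is bounded and
continuous, then
\begin{equation}\label{eq:varadhan}
\eps\log\int e^{c/\eps}\,d\pi_\eps\to\max(c-K).
\end{equation}

\section{Balanced plans and limits of classical plans}\label{sec:balanced}

\subsection{Cuts and balance equations}

\begin{defn}\label{def:cut}
A \emph{cut} is a triple $(t,A,B)$, where $0<t<\infty$ and $A$, $B$ are possibly
empty unions of connected components of $\{V<t\}$, $\{W<t\}$ respectively. We
put
\[
A':=\{V<t\}\setminus A,\qquad B':=\{W<t\}\setminus B,\qquad
\Delta_\eps:=\mu_\eps(A)-\nu_\eps(B).
\]
The \emph{imbalance exponents} of the cut are the limits
\[
\kappa^\pm:=\lim_{\eps\to0}\ t\wedge\bigl(-\eps\log(\Delta_\eps)_\pm\bigr),
\]
where $\log0=-\infty$. We say that \emph{the imbalance exponents exist} if these
limits exist for every cut. In that case a max-plus plan $K$ is called
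\emph{balanced} if for every cut
\begin{equation}\label{eq:balance}
K[A\times B']\wedge\kappa^-=K[A'\times B]\wedge\kappa^+ .
\end{equation}
\end{defn}

For each $\eps$ one of the numbers $(\Delta_\eps)_\pm$ vanishes, so
\begin{equation}\label{eq:oneis}
\kappa^+\vee\kappa^-=t .
\end{equation}
For nonnegative quantities $a_\eps$, the operation
$\lim t\wedge(-\eps\log a_\eps)$ takes sums to minima. It is not affected by
errors bounded by
\begin{equation}\label{eq:error}
\mu_\eps(V\ge t)+\nu_\eps(W\ge t)\le e^{-(t-o(1))/\eps}.
\end{equation}
In particular, passing to the complementary cut $(t,A',B')$ exchanges $\kappa^+$
with $\kappa^-$, and exchanges the two sides of \eqref{eq:balance}.

\begin{lemma}\label{lem:necessary}
If $\pi_\eps\in\Pi(\mu_\eps,\nu_\eps)$ has rate $K$, then \eqref{eq:balance} holds
for every cut whose exponents exist.
\end{lemma}

\begin{proof}
We have $\Delta_\eps=\pi_\eps(A\times B^c)-\pi_\eps(A^c\times B)$. Hence
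\[
\pi_\eps(A\times B')+(\Delta_\eps)_-=\pi_\eps(A'\times B)+(\Delta_\eps)_+
\]
up to an error \eqref{eq:error}. The set $A\times B'$ is open and $K\ge t$ on its
boundary, so $t\wedge(-\eps\log\pi_\eps(A\times B'))\to t\wedge K[A\times B']$.
The same is true of $A'\times B$, and \eqref{eq:balance} follows.
\end{proof}

Many cuts impose no condition. Call a cut \emph{resonant} if $A,A',B,B'$ are all
nonempty, $V[A]=W[B]$ and $V[A']=W[B']$. These four numbers are values at local
minimizers, so resonance requires wells of $V$ and $W$ at the same heights.

\begin{lemma}\label{lem:nonresonant}
If a cut is not resonant, then its exponents exist and every max-plus plan
satisfies \eqref{eq:balance}.
\end{lemma}

\begin{proof}
Passing to the complementary cut if necessary, we may assume that either
$A=B=\emptyset$ or $V[A]\ne W[B]$. In the first case both sides of
\eqref{eq:balance} equal $t$. In the second, suppose by symmetry that
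$a:=V[A]<W[B]$. Then $\Delta_\eps=e^{-(a+o(1))/\eps}$, so $\kappa^+=a$ and
$\kappa^-=t$. Choose $x\in A$ with $V(x)=a$, and $y$ with $K(x,y)=a$. Then
$W(y)\le a$, so $y\in B'$ and $K[A\times B']=a$. Since
$K[A'\times B]\ge W[B]>a$, both sides of \eqref{eq:balance} equal $a$.
\end{proof}

\begin{remark}
If $V$ and $W$ have finitely many local minimizers, the exponents amount to
finitely many numbers. Indeed, every component of a set $\{V<t\}$ or $\{W<t\}$
contains a local minimizer. So if two cuts at levels $s<t$ have the same local
minimizers in each of $A,A',B,B'$, the first is the restriction of the second
to level $s$, and its exponents are $s\wedge\kappa^\pm$.
\end{remark}

\subsection{Lifting a balanced plan}
The next lemma passes from cuts to arbitrary closed sets.

\begin{lemma}\label{lem:hall}
Suppose that $V$, $W$ have at most countably many local minimizers, that the
imbalance exponents exist, and that $K$ is balanced. For closed sets
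$F\subset X$, $G\subset Y$ put
\[
p:=K[F\times G],\qquad q:=K[F^c\times G^c],\qquad
D_\eps:=\mu_\eps(F)-\nu_\eps(G^c).
\]
\begin{enumerate}
\item If $p'<p$, then $D_\eps\le e^{-p'/\eps}$ for small $\eps$.
\item If $q<p$ and $q'>q$, then $D_\eps\le-e^{-q'/\eps}$ for small $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $p>0$. Fix $t\in(0,p)$, with $t>p'$ in case (1) and $t>q$ in case
(2). Let $f:=1\wedge\dist(\cdot,F)$ and $g:=1\wedge\dist(\cdot,G)$. Since
$\{K\le t\}$ is compact, there is $\delta\in(0,1)$ such that
\begin{equation}\label{eq:delta}
K>t\quad\text{on }\{f\le\delta\}\times\{g\le\delta\}.
\end{equation}
In case (2) we also fix $(x_0,y_0)\in F^c\times G^c$ with
$K(x_0,y_0)<q'\wedge t$, and take $\delta<f(x_0)\wedge g(y_0)$. For
$0<r<\delta$ define
\[
m(r):=t\wedge V[f=r]\wedge W[g=r],\qquad
D_\eps(r):=\mu_\eps(f<r)-\nu_\eps(g>r),
\]
so that
\begin{equation}\label{eq:Dr}
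D_\eps=D_\eps(r)-\mu_\eps(0<f<r)-\nu_\eps(0<g\le r).
\end{equation}

If $m(r)>0$, the sets $A=\{f<r,\ V<m(r)\}$ and $B=\{g>r,\ W<m(r)\}$ form a cut at
level $m(r)$. Its imbalance equals $D_\eps(r)$ up to an error
$e^{-(m(r)-o(1))/\eps}$. By \eqref{eq:delta} we have $K[A\times B']\ge t$, so
\eqref{eq:balance} and \eqref{eq:oneis} give $\kappa^+=m(r)$ and
$\kappa^-\le K[A'\times B]$. Therefore
\begin{align}
D_\eps(r)&\le e^{-(m(r)-o(1))/\eps},\label{eq:D1}\\
D_\eps(r)&\le-e^{-(K(x,y)+o(1))/\eps}
\quad\text{if }f(x)\wedge g(y)>r,\ K(x,y)<m(r).\label{eq:D2}
\end{align}
Both statements are trivially true when $m(r)=0$.

We claim that for $r,s\in(0,\delta)$
\begin{equation}\label{eq:D3}
m(s)<m(r)\quad\Longrightarrow\quad D_\eps\le-e^{-(m(s)+o(1))/\eps}.
\end{equation}
Indeed, $m(s)<t$, so by symmetry we may suppose that $m(s)=V(x)$ with $f(x)=s$.
If $s<r$, then $\mu_\eps(0<f<r)\ge e^{-(m(s)+o(1))/\eps}$, and we use
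\eqref{eq:Dr} and \eqref{eq:D1}. If $s>r$, choose $y$ with $K(x,y)=V(x)$. Then
$g(y)>\delta$ by \eqref{eq:delta}, and we use \eqref{eq:Dr} and \eqref{eq:D2}.

The function $m$ cannot be a constant less than $t$. Otherwise each
$r\in(0,\delta)$ would give a local minimizer of $V$ in $\{f=r\}$ or of $W$ in
$\{g=r\}$, and there would be uncountably many. Thus either $m\equiv t$ or $m$
is not constant, and (1) follows from \eqref{eq:D1} or \eqref{eq:D3}
respectively. For (2), use \eqref{eq:D2} if $m(r)>K(x_0,y_0)$ for some $r$.
Otherwise $m\le K(x_0,y_0)<t$, so $m$ is not constant and \eqref{eq:D3} applies.
\end{proof}

\begin{thm}\label{thm:lifting}
Suppose that $V$, $W$ have at most countably many local minimizers and that the
imbalance exponents exist. Then $K$ is the rate of some family
$\pi_\eps\in\Pi(\mu_\eps,\nu_\eps)$ if and only if $K$ is a balanced max-plus plan.
\end{thm}

\begin{proof}
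Necessity is Lemma~\ref{lem:necessary}. Let $K$ be balanced. Choose a countable
set $\Sigma\subset X\times Y$ such that $K[O]=K[O\cap\Sigma]$ for all open $O$.
Given $n$, partition $X$ into finitely many half-open cubes of side $1/n$
covering $\B_n$, together with the complement of their union. Do the same for
$Y$. Call the cells $X_i$, $Y_j$, and translate the grids so that $\Sigma$ avoids
the boundaries of all the products $X_i\times Y_j$. For finite spaces use
singletons as cells. Let $N_n$ be the number of products, and put
\[
\pi^-_{ij}:=e^{-(K[X_i^\circ\times Y_j^\circ]+1/n)/\eps}
\ \le\
\pi^+_{ij}:=e^{-(K[\bar X_i\times\bar Y_j]\wedge n-1/n)/\eps}.
\]
We seek a matrix with $\pi^-_{ij}\le\pi_{ij}\le\pi^+_{ij}$, row sums
$\mu_\eps(X_i)$ and column sums $\nu_\eps(Y_j)$. By Hoffman's circulation theorem
\cite[Chapter~11]{Schrijver}, it exists if and only if for all index sets $R$,
$S$
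\begin{equation}\label{eq:hoffman}
\sum_{i\in R}\mu_\eps(X_i)-\sum_{j\notin S}\nu_\eps(Y_j)
\le\sum_{i\in R,\,j\in S}\pi^+_{ij}-\sum_{i\notin R,\,j\notin S}\pi^-_{ij}.
\end{equation}

Apply Lemma~\ref{lem:hall} to $F=\bigcup_{i\in R}\bar X_i$ and
$G=\bigcup_{j\in S}\bar Y_j$. The left side of \eqref{eq:hoffman} is at most
$D_\eps$, and the last sum is at most $N_ne^{-(q+1/n)/\eps}$. If $q<p$, part (2)
of the lemma gives \eqref{eq:hoffman} for small $\eps$. If $q\ge p$ and $R$, $S$
are nonempty, the first sum on the right is at least
$e^{-(p\wedge n-1/n)/\eps}$, and part (1) gives \eqref{eq:hoffman} for small
$\eps$. If $q\ge p$ and $R$ or $S$ is empty, then $p=q=\infty$. In this case the
right side is zero and the left side is nonpositive.

So for each $n$ the matrix exists for all small $\eps$. Let
$n=n(\eps)\to\infty$ so slowly that it exists and $\eps\log N_n\to0$, and set
\[
\pi_\eps:=\sum_{i,j\colon\pi_{ij}>0}\pi_{ij}\,
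\mu_\eps(\cdot\,|X_i)\otimes\nu_\eps(\cdot\,|Y_j)\in\Pi(\mu_\eps,\nu_\eps).
\]
If $O$ is open and $z\in O\cap\Sigma$, the product cell containing $z$
eventually lies in $O$, so $\pi_\eps(O)\ge e^{-(K(z)+1/n)/\eps}$. This is the
lower bound. If $C$ is compact and $C_\delta$ is its closed
$\delta$-neighborhood, then eventually
$\pi_\eps(C)\le N_ne^{-(K[C_\delta]\wedge n-1/n)/\eps}$. Since
$K[C_\delta]\to K[C]$ as $\delta\to0$, the upper bound follows.
\end{proof}

\subsection{The limit of the optimal cost}
For a bounded continuous function $c$ on $X\times Y$ put
\[
d_c^\eps:=\eps\log\min_{\pi\in\Pi(\mu_\eps,\nu_\eps)}\int e^{c/\eps}\,d\pi .
\]

\begin{cor}\label{cor:cost}
Suppose that $V$, $W$ have at most countably many local minimizers.
\begin{enumerate}
\item If the imbalance exponents exist, then $d_c^\eps$ converges to the minimum
of $\max(c-K)$ over the balanced plans $K$.
\item One has $d_c^\eps\to d_c$ for all $c$ and all families with rates $V$, $W$
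if and only if there is no resonant cut.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Theorem~\ref{thm:lifting} and \eqref{eq:varadhan} give
$\limsup d_c^\eps\le\max(c-K)$ for every balanced $K$. Conversely, take optimal
plans along a sequence realizing $\liminf d_c^\eps$, and extract a subsequence
with a rate $K$. It is balanced by Lemma~\ref{lem:necessary}, and
$\liminf d_c^\eps=\max(c-K)$.

(2) Sufficiency follows from (1) and Lemma~\ref{lem:nonresonant}. Now let
$(t,A,B)$ be resonant. We may assume $V[A']=W[B']=0$, and we put
$a:=V[A]=W[B]$. Multiply $\nu_\eps$ by constants on $B$ and on $B^c$ to obtain a
probability measure giving $B$ the mass $\mu_\eps(A)/2$. Both constants are
$e^{o(1/\eps)}$, so the rate is still $W$, and now $\kappa^+=a$, $\kappa^-=t$.

Let $c:=L\,(t-V(x)\vee W(y))$ on $A\times B'$ and $c:=0$ elsewhere, where
$L(t-a)>a$. This function is bounded and continuous. By
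Lemma~\ref{lem:necessary}, every subsequential rate of classical plans has
$K[A\times B']=a$. Hence $\liminf d_c^\eps\ge L(t-a)-a>0$. On the other hand,
the function equal to $+\infty$ on $A\times B'$ and to $V(x)\vee W(y)$ elsewhere
is a max-plus plan. Indeed, points of $A$ can be paired with a minimizer of $W$
on $B$, and points of $B'$ with a zero of $V$ in $A'$. Therefore $d_c\le0$.
\end{proof}

\begin{remark}
This explains the lack of perfect matchings found in \cite{BMS}. Let $\mu_\eps$,
$\nu_\eps$ be uniform on sets of $n$ points, so that $V=W=0$. For $\#A>\#B$,
equation \eqref{eq:balance} says that $K$ vanishes somewhere on $A\times B^c$.
This is Hall's condition. Hence the zero set of every \emph{balanced} plan
contains a perfect matching.
\end{remark}

\section{Selection of the limit map}

\subsection{Compactness of potentials}
From now on $X=Y=\R^d$. We regard the subdifferential $\partial\ph$ of a convex
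function both as a multivalued map and as a subset of $\R^d\times\R^d$. It
\emph{carries} a max-plus plan $K$ if $K=+\infty$ outside $\partial\ph$. In that
case $\partial\ph$ projects onto both factors, so $\ph$ and its conjugate
$\ph^*$ are finite everywhere. We recall that the subdifferential of a finite
convex function is upper semicontinuous and takes compact sets to compact sets.

Let $\ph_\eps$ be any lower semicontinuous convex function whose subdifferential
contains the support of some $\pi_\eps\in\Pi(\mu_\eps,\nu_\eps)$. Such a function
always exists \cite{McCann}. The bound in the next lemma is obtained from
monotonicity in a standard way; compare \cite{CF}.

\begin{lemma}\label{lem:compact}
On any given ball, $\ph_\eps$ is finite for small $\eps$. Normalize it by
$\ph_\eps(0)=0$. Every sequence $\eps\to0$ has a subsequence along which
$\ph_\eps$ converges locally uniformly to a convex function $\ph$, and $\pi_\eps$
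has a rate carried by $\partial\ph$. Along this subsequence, eventually
\begin{equation}\label{eq:hallphi}
\begin{aligned}
\mu_\eps(A)&\le\nu_\eps(B)&&\text{if $A$ is compact and
$B\supset\partial\ph(A)$ is open},\\
\nu_\eps(B)&\le\mu_\eps(A)&&\text{if $B$ is compact and
$A\supset\partial\ph^*(B)$ is open}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Fix $R$. By a finite covering argument there is $L$ such that, for small $\eps$,
every open unit ball with center in $\B_{R+2}$ has $\mu_\eps$-mass greater than
$e^{-L/\eps}$. All these balls meet the convex set $\{\ph_\eps<\infty\}$. By the
separation theorem this set contains $\B_R$.

Let $(x,y)\in\partial\ph_\eps$ with $|x|<R$ and $y\ne0$. If
$(x',y')\in\partial\ph_\eps$ and $x'$ lies in the unit ball about $x+2y/|y|$, then
\[
3|y'|\ge y'\cdot(x'-x)\ge y\cdot(x'-x)\ge|y|.
\]
Hence $\nu_\eps(\R^d\setminus\B_{|y|/3})>e^{-L/\eps}$. Since $W$ tends to
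infinity, this bounds $|y|$ by a constant independent of small $\eps$. The same
argument applies to $\ph_\eps^*$.

Thus the $\ph_\eps$ are locally equi-Lipschitz, and we can extract a subsequence
along which $\ph_\eps\to\ph$ locally uniformly and $\pi_\eps$ has a rate $K$.
Limits of points of $\partial\ph_\eps$ belong to $\partial\ph$. So a point outside
$\partial\ph$ has a neighborhood which is eventually $\pi_\eps$-null, and
$K=+\infty$ there. Together with the bound on $|y|$, the same fact shows that
eventually $\partial\ph_\eps(A)\subset B$ in the first line of
\eqref{eq:hallphi}. This proves that line, and the second is symmetric.
\end{proof}

We keep the normalization $\ph_\eps(0)=0$ from now on.

\subsection{Comparing two convex functions}\label{ss:compare}
Let $\ph_1,\ph_2$ be finite convex functions with finite conjugates. Put
\[
u:=\ph_1-\ph_2,\qquad v:=\ph_2^*-\ph_1^*,\qquad
H_i(x,y):=\ph_i(x)+\ph_i^*(y)-x\cdot y .
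\]
The function $H_i$ is nonnegative and vanishes exactly on $\partial\ph_i$, and
$v(y)-u(x)=H_2(x,y)-H_1(x,y)$. Therefore
\begin{equation}\label{eq:order}
v(y)\ge u(x)\ \text{ on }\partial\ph_1,\qquad
v(y)\le u(x)\ \text{ on }\partial\ph_2,
\end{equation}
with equality only on $\partial\ph_1\cap\partial\ph_2$. We can thus define the
intervals
\[
I(x):=\Bigl[\max_{\partial\ph_2(x)}v,\ \min_{\partial\ph_1(x)}v\Bigr]\ni u(x),
\qquad
J(y):=\Bigl[\max_{\partial\ph_1^*(y)}u,\ \min_{\partial\ph_2^*(y)}u\Bigr]\ni v(y).
\]
The key observation is that when $x$ is moved along a ray, the interval keeps
hold of the old value $u(x)$ to first order. No smoothness is needed for this.

\begin{lemma}\label{lem:ray}
For all $x,e\in\R^d$ one has $\dist\bigl(u(x),I(x+se)\bigr)=o(s)$ as
$s\downarrow0$.
\end{lemma}

\begin{proof}
Let $f(s):=\ph_1(x+se)$. For every $y\in\partial\ph_1(x+se)$,
\[
H_1(x,y)=f(0)-f(s)+s\,y\cdot e\le f(0)-2f(s)+f(2s).
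\]
The right side is $o(s)$, because $f$ has a finite right derivative at zero.
Since $v(y)\ge u(x)-H_1(x,y)$, the upper endpoint of $I(x+se)$ is at least
$u(x)-o(s)$. The same argument with $\ph_2$ shows that the lower endpoint is at
most $u(x)+o(s)$.
\end{proof}

Let $m\colon\R\to[0,+\infty]$ be lower semicontinuous. Call $\lambda$ a
\emph{calm point} of $m$ if $m(\lambda)<\infty$ and there is $C$ such that
$m(\lambda')\ge m(\lambda)-C|\lambda'-\lambda|$ for all $\lambda'$.

\begin{lemma}\label{lem:calm}
\begin{enumerate}
\item If $m(\lambda)<\infty$, there are calm points $\lambda_n\to\lambda$ with
$m(\lambda_n)\le m(\lambda)$ and $m(\lambda_n)\to m(\lambda)$.
\item Suppose that $V\in C^1$ and that $m\le V(x')$ on $I(x')$ for every $x'$. If
$u(x)$ is a calm point and $m(u(x))=V(x)$, then $\nabla V(x)=0$. The same holds
with $W,v,J$ in place of $V,u,I$.
\end{enumerate}
\end{lemma}

\begin{proof}
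(1) Let $\lambda_n$ minimize $m(\lambda')+n|\lambda'-\lambda|$ over $\lambda'$. It
is calm with $C=n$, and $m(\lambda_n)+n|\lambda_n-\lambda|\le m(\lambda)$. The
convergence of the values follows from lower semicontinuity.

(2) Let $x_s:=x-s\nabla V(x)$. By Lemma~\ref{lem:ray} there are
$\lambda_s\in I(x_s)$ with $\lambda_s-u(x)=o(s)$. Then
\[
V(x)-o(s)\le m(\lambda_s)\le V(x_s)=V(x)-s|\nabla V(x)|^2+o(s),
\]
so $\nabla V(x)=0$. For the last statement, apply this to the pair
$\ph_2^*,\ph_1^*$.
\end{proof}

\subsection{Uniqueness of the balanced map}

\begin{thm}\label{thm:selection}
Let $V$, $W$ be $C^1$ energies on $\R^d$ whose critical points are isolated. Let
$\mu_\eps$, $\nu_\eps$ have rates $V$, $W$, and suppose that their imbalance
exponents exist. Then there is exactly one convex function
$\ph\colon\R^d\to\R$ with $\ph(0)=0$ whose subdifferential carries a balanced
plan, and $\ph_\eps\to\ph$ locally uniformly.
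\end{thm}

\begin{proof}
By Lemmas \ref{lem:compact} and \ref{lem:necessary}, limit points of $\ph_\eps$
exist and their subdifferentials carry balanced plans. So it suffices to prove
uniqueness. Let $\partial\ph_1$, $\partial\ph_2$ carry balanced plans $K_1$,
$K_2$. In the notation of Section~\ref{ss:compare}, put
\[
m(\lambda):=V[u=\lambda]\wedge W[v=\lambda].
\]
The sets $\{m\le L\}=u(\{V\le L\})\cup v(\{W\le L\})$ are compact, so $m$ is lower
semicontinuous.

Let $0<t\le m(\lambda)$ with $t$ finite. The sets
\[
A=\{u>\lambda,\ V<t\},\qquad B=\{v>\lambda,\ W<t\}
\]
form a cut, and $u<\lambda$ on $A'$, $v<\lambda$ on $B'$. By \eqref{eq:order},
$K_1[A\times B']=K_2[A'\times B]=+\infty$. The balance equations become
\[
\kappa^-=K_1[A'\times B]\wedge\kappa^+,\qquad
\kappa^+=K_2[A\times B']\wedge\kappa^- .
\]
Hence $\kappa^+=\kappa^-$. By \eqref{eq:oneis} both equal $t$, and so
\begin{equation}\label{eq:noflux}
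K_1[A'\times B]\ge t,\qquad K_2[A\times B']\ge t.
\end{equation}

We deduce that $m\le V(x)$ on $I(x)$. If not, there are $\lambda\in I(x)$ and a
finite $t$ with $V(x)<t\le m(\lambda)$. In particular $\lambda\ne u(x)$. If
$\lambda>u(x)$, choose $y$ with $K_1(x,y)=V(x)$. Then $y\in\partial\ph_1(x)$, so
$v(y)\ge\lambda$, and also $W(y)<t$. Thus $(x,y)\in A'\times B$, contrary to
\eqref{eq:noflux}. If $\lambda<u(x)$, use $K_2$ instead. In the same way
$m\le W(y)$ on $J(y)$.

Suppose that $u$ is not constant. For large $R$ the set $u(\bar\B_R)$ is a
nondegenerate interval, on which $m\le L:=\max_{\bar\B_R}V$. By
Lemma~\ref{lem:calm}(1) there are infinitely many calm points in $\{m\le L\}$. By
Lemma~\ref{lem:calm}(2), each of them is the value of $u$ at a critical point of
$V$ in $\{V\le L\}$, or the value of $v$ at a critical point of $W$ in
$\{W\le L\}$. There are only finitely many such critical points, a
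contradiction.
\end{proof}

Without the balance equations uniqueness fails.

\begin{example}\label{ex:doublewell}
Let $d=1$ and $V(x)=W(x)=(x^2-1)^2$. Fix $a\in(0,1)$ and put $\kappa:=V(a)$. Let
$\mu_\eps$ be the Gibbs measure of $V$, and let
$\nu_\eps:=(1+e^{-\kappa/\eps}\sign y)\,\mu_\eps$, which has the same rate. The
increasing map $T_\eps$ is determined by
\[
\int_0^{T_\eps(x)}d\nu_\eps=\tfrac12e^{-\kappa/\eps}+\int_0^xd\mu_\eps .
\]
For $0<|x|<1$, both $\int_0^xd\mu_\eps$ and $\int_0^xd\nu_\eps$ have the form
$(\sign x)e^{-(V(x)+o(1))/\eps}$. Using this, and comparing the tails when
$|x|>1$, we find
\[
T_\eps(x)\to
\begin{cases}
a,&|x|<a,\\
x,&|x|>a.
\end{cases}
\]
By Lemma~\ref{lem:compact}, the completed graph of each of these maps carries a
max-plus plan between the same two energies. The value of $a$ is recorded only
by the exponent $\kappa^+=\kappa$ of the cut with $t=1$ and
$A=B=(-\sqrt2,0)$. Note also that $W(\ph')<V$ on $(-a,a)$.
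\end{example}

\section{Convergence for analytic energies}

In this section $\mu_\eps$ and $\nu_\eps$ are the Gibbs measures
\eqref{eq:gibbs}. Analytic energies may have whole varieties of critical points,
so Theorem~\ref{thm:selection} is not enough. We will have to compare masses up
to constant factors, and not only on the exponential scale.

\subsection{Two lemmas on Laplace integrals}

\begin{lemma}\label{lem:sign}
Let $V$, $W$ be real analytic and let $A,B\subset\R^d$ be bounded semianalytic
sets. Then either $\Delta_\eps=\mu_\eps(A)-\nu_\eps(B)$ vanishes identically, or it
has a constant nonzero sign for small $\eps$ and $\eps\log|\Delta_\eps|$
converges. In particular, the imbalance exponents exist.
\end{lemma}

\begin{proof}
By Fubini's theorem,
\[
Z_\eps Z'_\eps\Delta_\eps=\frac1\eps\int_0^\infty e^{-r/\eps}\omega(r)\,dr,\qquad
\omega(r):=\iint_{V(x)+W(y)\le r}\bigl(1_A(x)-1_B(y)\bigr)\,dx\,dy,
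\]
and $|\omega(r)|\le Z_{\eps_0}Z'_{\eps_0}e^{r/\eps_0}$. On each bounded interval,
$\omega$ is a difference of volumes of the fibers of two bounded semianalytic
sets. By the theorem of Comte, Lion and Rolin \cite{CLR}, such volumes are
polynomials in globally subanalytic functions of $r$ and their logarithms. They
are therefore definable in the structure $\R_{\mathrm{an},\exp}$, which is
o-minimal \cite{DMM}. Consequently every bounded interval splits into finitely
many points and intervals on each of which $\sign\omega$ is constant.

If $\omega=0$ almost everywhere, then $\Delta_\eps\equiv0$. Otherwise there are
$r_0<r_1$ such that $\omega=0$ almost everywhere on $[0,r_0]$, while $\omega$ has
a constant nonzero sign on $(r_0,r_1)$. The integral over $(r_0,r_1)$ has that
sign and has modulus $e^{-(r_0+o(1))/\eps}$. The integral over $(r_1,\infty)$ is
$O(e^{-r_1/\eps})$. Since $\eps\log(Z_\eps Z'_\eps)\to0$, the first claim follows.

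The bounded semianalytic sets $\{V<t\}$ and $\{W<t\}$ have finitely many
components, all semianalytic \cite[Section~2]{BM}. This gives the last claim.
\end{proof}

\begin{lemma}\label{lem:strata}
Let $V$ be real analytic and $t\ge0$. The set $\{V=t\}$ is a union of finitely
many sets $S_i$, each a smooth image of a compact cube of some dimension
(possibly zero), and there are functions
$\theta_i(\eps)=\eps^{a_i}|\log\eps|^{b_i}$ with the following properties for
small $\eps$.
\begin{enumerate}
\item If an open set $O$ meets $S_i$, then
$\int_Oe^{-|V-t|/\eps}\,dx\ge c\,\theta_i(\eps)$ for some $c=c(O)>0$.
\item If a closed set $F$ meets $\{V=t\}$, then for some $C=C(F)$
\[
\int_Fe^{-|V-t|/\eps}\,dx\le C\sum_{i\colon S_i\cap F\ne\emptyset}\theta_i(\eps).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use Hironaka's theorem in the form of \cite[Theorem~2.3]{Watanabe}. Every
zero of $V-t$ has a neighborhood $N$ and a proper analytic map $\sigma$ from a
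$d$-dimensional analytic manifold onto $N$, which is an isomorphism over
$N\setminus\{V=t\}$. Moreover, in suitable local coordinates $V\circ\sigma-t$
and $\det D\sigma$ are monomials times nonvanishing functions.

By compactness we get finitely many analytic maps
$\sigma\colon[-1,1]^d\to\R^d$, each injective outside a null set, whose images
cover a neighborhood of $\{V=t\}$, and such that
\[
|V(\sigma(z))-t|\asymp\prod_p|z_p|^{k_p},\qquad
|\det D\sigma(z)|\asymp\prod_p|z_p|^{h_p}.
\]
Here $\asymp$ means that each side is bounded by a constant multiple of the
other. For each $\sigma$, call $P\subset\{1,\dots,d\}$ admissible if $k_p>0$ for
some $p\in P$. The sets $S_i$ are the images under the maps $\sigma$ of the faces
$\{z_p=0\text{ for all }p\in P\}$ with $P$ admissible. The corresponding
$\theta_i$ is given by the classical asymptotics \cite[Chapter~4]{Watanabe}
\[
\int_{[0,1]^P}\exp\Bigl(-\frac1\eps\prod_{p\in P}z_p^{k_p}\Bigr)
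\prod_{p\in P}z_p^{h_p}\,dz\asymp\eps^a|\log\eps|^b .
\]
In it $a=\min_{p\in P}(h_p+1)/k_p$, and $b+1$ is the number of indices attaining
the minimum. Changing $\eps$ or the side of the cube by a constant factor does
not change this order.

For (1), the set $\sigma^{-1}(O)$ contains a small box around a point of the
face. On it $\prod_p|z_p|^{k_p}\le\prod_{p\in P}|z_p|^{k_p}$, and integration in
the other variables contributes a positive constant.

For (2), let $z\in\sigma^{-1}(F)$ and $P:=\{p\colon z_p=0\}$. Near $z$ the other
coordinates stay away from zero. If $P$ is admissible, the corresponding $S_i$
meets $F$, and a neighborhood of $z$ contributes $O(\theta_i)$. If $P$ is not
admissible, the contribution is exponentially small. Finitely many such
neighborhoods cover the compact set $\sigma^{-1}(F)$. Outside the images of the
maps $\sigma$ the function $|V-t|$ is bounded away from zero, so this region also
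contributes an exponentially small amount.
\end{proof}

\subsection{Existence of the limit}

\begin{thm}\label{thm:analytic}
Let $V$, $W$ be real analytic energies on $\R^d$ such that $e^{-V/\eps_0}$ and
$e^{-W/\eps_0}$ are integrable for some $\eps_0>0$. Let $T_\eps=\nabla\ph_\eps$,
with $\ph_\eps(0)=0$, be the Brenier map between the Gibbs measures
\eqref{eq:gibbs}. Then, as $\eps\to0$, the functions $\ph_\eps$ converge locally
uniformly to a convex function $\ph$, and $T_\eps\to\nabla\ph$ almost everywhere.
The subdifferential $\partial\ph$ carries a balanced plan. If the critical points
of $V$ and $W$ are isolated, this property and $\ph(0)=0$ characterize $\ph$.
\end{thm}

\begin{proof}
It suffices to show that $\ph_\eps$ has only one limit point. Indeed,
Lemma~\ref{lem:compact} then gives locally uniform convergence. By
\cite[Theorem~24.5]{RockCA}, the sets $\partial\ph_\eps(x)$ then converge to
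$\nabla\ph(x)$ at every point where $\ph$ is differentiable. The last two
assertions follow from Lemmas \ref{lem:sign}, \ref{lem:compact},
\ref{lem:necessary} and Theorem~\ref{thm:selection}.

Let $\ph_1$, $\ph_2$ be limit points, possibly along different sequences. We use
the notation of Section~\ref{ss:compare}, and suppose that $u$ is not constant.

\smallskip
\emph{Step 1: both $\ph_1$ and $\ph_2$ satisfy \eqref{eq:hallphi} for all small
$\eps$.} Let $A$ be compact and let $B\supset\partial\ph_i(A)$ be open. Choose a
finite union $B_0$ of open balls with $\partial\ph_i(A)\subset B_0\subset B$. By
upper semicontinuity there is a finite union $A_0\supset A$ of closed balls with
$\partial\ph_i(A_0)\subset B_0$. By Lemma~\ref{lem:compact},
$\mu_\eps(A_0)\le\nu_\eps(B_0)$ along a sequence $\eps\to0$. By
Lemma~\ref{lem:sign} this inequality holds for all small $\eps$, and so
$\mu_\eps(A)\le\nu_\eps(B)$. The second line of \eqref{eq:hallphi} is treated in
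the same way.

\smallskip
\emph{Step 2: the flux across a level of $u$.} Let $E$ be a compact set such that
\begin{equation}\label{eq:E}
u<\lambda\ \text{ on }E,\qquad v\ge\lambda\ \text{ on }\partial\ph_1(E).
\end{equation}
We claim that for any $\eta,L>0$ and all small $\eps$
\begin{equation}\label{eq:flux}
\mu_\eps(E)\le\mu_\eps(|u-\lambda|\le\eta)+e^{-L/\eps}.
\end{equation}
The set $A:=E\cup\{u\ge\lambda,\ V\le L+1\}$ is compact. By \eqref{eq:order} and
\eqref{eq:E}, $\partial\ph_1(A)$ is a compact subset of $\{v\ge\lambda\}$. It has
a bounded open neighborhood $B$ with $\bar B\subset\{v>\lambda-\eta\}$. By
\eqref{eq:order} again, $\partial\ph_2^*(\bar B)\subset\{u>\lambda-\eta\}$. Step 1,
applied first to $\ph_1$ and then to $\ph_2$, gives
\[
\mu_\eps(E)+\mu_\eps(u\ge\lambda)-\mu_\eps(V>L+1)
\le\mu_\eps(A)\le\nu_\eps(\bar B)\le\mu_\eps(u>\lambda-\eta),
\]
which proves \eqref{eq:flux}.

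\smallskip
\emph{Step 3: reduction to one level of $V$.} Put $m(\lambda):=V[u=\lambda]$. This
function is lower semicontinuous, and the infimum is attained when it is finite.
Let $u(x)<\lambda<\max I(x)$. A small closed ball $E$ about $x$ satisfies
\eqref{eq:E}. Take $L>V(x)$ in \eqref{eq:flux} and compare exponential rates.
This gives $V[|u-\lambda|\le\eta]\le V(x)$ for every $\eta>0$, hence
$m(\lambda)\le V(x)$. Exchanging $\ph_1$ and $\ph_2$ gives the same bound for
$\min I(x)<\lambda<u(x)$, and it is trivial for $\lambda=u(x)$. By lower
semicontinuity, $m\le V(x)$ on all of $I(x)$.

By Lemma~\ref{lem:calm}(2), the value of $m$ at a calm point is a critical value
of $V$. An analytic function is locally constant on its critical set, by the
{\L}ojasiewicz gradient inequality \cite[Section~6]{BM}. So $V$ has finitely many
critical values below any given level. By Lemma~\ref{lem:calm}(1), every finite
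value of $m$ is then a critical value.

For large $R$ the set $u(\bar\B_R)$ is a nondegenerate interval on which $m$ is
bounded, and hence takes finitely many values. Let $t$ be the largest of them.
By lower semicontinuity, $m=t$ on a relatively open subset of that interval.
Thus there is a nondegenerate compact interval $\Lambda$ such that
\begin{equation}\label{eq:Lambda}
V\ge t\ \text{ on }u^{-1}(\Lambda),\qquad\Lambda\subset u(\{V=t\}).
\end{equation}

\smallskip
\emph{Step 4: the contradiction.} Take the sets $S_i$ of Lemma~\ref{lem:strata}
for this $t$. Each $u(S_i)$ is a compact interval. After shrinking $\Lambda$ we
may assume that each of them either contains $\Lambda$ or is disjoint from it. By
\eqref{eq:Lambda} at least one contains $\Lambda$. Among the corresponding sets
$S_i$ choose one, $S$, whose function $\theta$ is largest as $\eps\to0$.
Lemma~\ref{lem:strata}(2) with $F=u^{-1}(\Lambda)$, together with
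\eqref{eq:Lambda}, gives
\begin{equation}\label{eq:upper}
\mu_\eps(u\in\Lambda)\le C\,\theta(\eps)e^{-t/\eps}/Z_\eps .
\end{equation}

There is a smooth curve $\gamma$ in $S$ such that $u\circ\gamma$ covers
$\Lambda$, namely the image of a segment in the cube. The functions
$\ph_1\circ\gamma$ and $\ph_2\circ\gamma$ are Lipschitz. Hence there is an
interior parameter $s$ at which both are differentiable, their derivatives
differ, and $x:=\gamma(s)$ satisfies $u(x)\in\Lambda^\circ$. If
$y\in\partial\ph_i(x)$, then $\ph_i\circ\gamma-y\cdot\gamma$ has a minimum at $s$,
so $y\cdot\gamma'(s)=(\ph_i\circ\gamma)'(s)$. Thus $\partial\ph_1(x)$ and
$\partial\ph_2(x)$ are disjoint. By the equality case of \eqref{eq:order},
$v>u(x)$ on the compact set $\partial\ph_1(x)$.

Consequently there are a closed ball $E$ about $x$ and an open interval
$\Lambda'\subset\Lambda$ such that \eqref{eq:E} holds for \emph{every}
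$\lambda\in\Lambda'$. By Lemma~\ref{lem:strata}(1),
\begin{equation}\label{eq:lower}
\mu_\eps(E)\ge c\,\theta(\eps)e^{-t/\eps}/Z_\eps .
\end{equation}
Given $n$, choose $n$ disjoint intervals
$[\lambda_k-\eta,\lambda_k+\eta]\subset\Lambda'$. Adding the inequalities
\eqref{eq:flux} for these intervals, with $L=t+1$, we obtain for small $\eps$
\[
n\,\mu_\eps(E)\le\mu_\eps(u\in\Lambda)+n\,e^{-(t+1)/\eps}.
\]
Insert \eqref{eq:upper} and \eqref{eq:lower}, and let $\eps\to0$. Since $Z_\eps$ is
bounded, this gives $nc\le C$. The constants $c>0$ and $C$ do not depend on $n$,
so we have a contradiction. Hence $u$ is constant, and $\ph_1=\ph_2$.
\end{proof}

\begin{remark}
When the critical points are not isolated we do not claim a max-plus
characterization of the limit. Steps 2--4 do show that $\ph$ is the only finite
convex function, with finite conjugate and $\ph(0)=0$, for which each of the
inequalities \eqref{eq:hallphi} holds for all sufficiently small $\eps$.
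\end{remark}

\subsection{A smooth counterexample}
Analyticity cannot be replaced by smoothness, even if all critical points are
nondegenerate and the Gibbs measures themselves converge.

\begin{example}\label{ex:smooth}
Let $d=1$ and $V(x)=(x^2-1)^2$. For $n\ge2$ we choose inductively nonzero smooth
functions $\chi_n\ge0$, compactly supported in $(1+2^{-n-1},1+2^{-n})$, and
numbers $\eps_n\in(0,1/n)$. Write $D_n(\eps):=\int\chi_ne^{-V/\eps}\,dx$. First
take $\chi_n$ so small that
\[
\|\chi_n\|_{C^n}\le2^{-n},\qquad
D_n(\eps_k)\le4^{k-n}D_k(\eps_k)\quad\text{for }k<n.
\]
Then take $\eps_n$ so small that
\[
D_n(\eps_n)\ge3e^{-1/(2\eps_n)}+3\sum_{k<n}D_k(\eps_n).
\]
This is possible because $V$ is increasing and less than $1/2$ on $[1,5/4]$. The
function $\chi:=\sum_n(-1)^n\chi_n$ is smooth, with $|\chi|\le1/4$, and
$D(\eps):=\int\chi e^{-V/\eps}\,dx$ satisfies
\[
(-1)^nD(\eps_n)\ge\tfrac13D_n(\eps_n)\ge e^{-1/(2\eps_n)}.
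\]

Put $\Phi(x):=x+\int_0^x\chi$ and $W:=V\circ\Phi^{-1}$. This is a $C^\infty$
energy with three nondegenerate critical points, and it equals $V$ on
$(-\infty,1]$. Both Gibbs measures converge weakly to
$(\delta_{-1}+\delta_1)/2$. Moreover $Z'_\eps=Z_\eps+D(\eps)\asymp Z_\eps$, and
\[
\mu_\eps((-\infty,0])=\frac12,\qquad
\nu_\eps((-\infty,0])=\frac12-\frac{D(\eps)}{2Z'_\eps}.
\]
Both measures give $[-1/2,1/2]$ a mass $O(e^{-9/(16\eps)}/Z_\eps)$. Along
$\eps_n$ this is negligible compared with $|D(\eps_n)|/Z'_{\eps_n}$. Comparing
distribution functions, we get for large $n$
\[
(-1)^nT_{\eps_n}(x)>1/2\qquad\text{for all }|x|\le1/2 .
\]
So $T_\eps$ converges at no point of $[-1/2,1/2]$.
\end{example}

\end{document}
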